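# Discrete Iterative Load Balancing: A Short Proof of Discrepancy 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the balancing of indivisible tokens over a sequence of matchings in an arbitrary connected graph with $n\ge 3$ nodes. Matched nodes split their tokens as evenly as possible, and a fair coin, independent of the matchings, places a leftover token. Berenbrink, Elsässer, Friedetzky, Hosseinpour, Kaaser, Kling and Sauerwald proved that the discrepancy drops to $3$ if the matchings satisfy a global and a local mixing condition. We give a short proof of a stronger statement. Under their global condition alone, and within their time bound, the discrepancy drops to $2$ with probability at least $1-n^{-2}$. In the balancing circuit, random matching and asynchronous models, the number of rounds is within a constant factor of the spectral bound for divisible load. The proof fixes the path of one token and applies Azuma's inequality to a weighted sum of the loads along that path.

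## 1 Introduction

In iterative load balancing, each node of a graph holds some tokens, and neighbors repeatedly exchange tokens to even out their loads. The imbalance is measured by the *discrepancy*, the largest load minus the smallest. In the *matching model*, the exchanges of each round take place along a matching.

If load is divisible, the process is linear, and a spectral gap bounds the time needed to remove an initial discrepancy $K$. We denote this bound by $\widetilde\tau_{\rm cont}(K)$. With indivisible tokens, every exchange may create a rounding error. Berenbrink et al. [2] showed that randomized rounding nevertheless reaches discrepancy $3$ in $O(\widetilde\tau_{\rm cont}(K))$ rounds on every connected graph. Their proof passes through a chain of intermediate states and uses two time scales.

**Question.** Is there a direct argument for this theorem?

**Our Results.** We give such an argument, and it also improves the bound.

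**Theorem 1.1** (simplified version of Theorem 2.2). *Let $G$ be a connected graph on $n\ge3$ nodes, and let the initial discrepancy be at most $K$, where $K\ge1$. In the balancing circuit, random matching and asynchronous models of Section 2.3, the discrepancy after $O(\widetilde\tau_{\rm cont}(K))$ rounds is at most $2$ with probability at least $1-n^{-2}$.*

Discrepancy $2$ was raised as an open problem in [2, Section 4], where it was expected to need stronger assumptions on the matchings. We obtain it from one of the two assumptions made there.

### 1.1 Related Work

Rabani, Sinclair and Wanka [10] analyzed the discrete process by expanding its deviation from the continuous one as a weighted sum of rounding errors. Friedrich and Sauerwald [5] studied randomized rounding on general graphs. Sauerwald and Sun [11] treated tokens as random walks and obtained a large constant discrepancy on regular graphs. Discrepancy $2$ was known for dimension exchange on the hypercube [7] and for the asynchronous process on the complete graph [3].

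| Reference | Rounds | Discrepancy | Setting |
|---|---|---|---|
| [5] | $O(\widetilde\tau_{\rm cont}(K)(\log\log n)^3)$ | $O(1)$ | expanders |
| [7] | $O(\log n)$ | $2$ | hypercube |
| [3] | $O(n\log(Kn))$ | $2$ | complete graph, asynchronous |
| [11] | $O(\widetilde\tau_{\rm cont}(K))$ | $O(1)$ | regular graphs; constant period for circuits |
| [2] | $O(\widetilde\tau_{\rm cont}(K))$ | $3$ | all connected graphs |
| Theorem 1.1 | $O(\widetilde\tau_{\rm cont}(K))$ | $2$ | all connected graphs |

**Road Map.** Section 2 defines the process and states the main theorem. Section 3 outlines the proof, and Section 4 lists remaining questions. The formal analysis occupies Sections 5 to 7. The appendix states Azuma's inequality and treats graphs of bounded size.

## 2 Model and Main Results

Let $G=(V,E)$ be a connected graph on $n$ nodes. The row vector $X^{(t)}\in\mathbb Z^n$ lists the loads after round $t$. The initial vector $X^{(0)}=x^{(0)}$ is fixed and has average $\overline x$. We write $\operatorname{disc}(X)=\max_uX_u-\min_uX_u$. Logarithms are natural.

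### 2.1 Process Definition

As in [2], we are given a sequence of matchings $\mathbf M^{(1)},\mathbf M^{(2)},\dots$. It may be random, and it is independent of the coins used for rounding. In round $t$, the endpoints of each edge of $\mathbf M^{(t)}$ receive the floor and the ceiling of their average load. An independent fair coin decides which endpoint receives which.

To follow individual tokens, we let node $u$ hold a stack with one token at each *height* $X_u,X_u-1,X_u-2,\dots$. Stacks extend downwards forever, so negative loads need no special treatment. Each matching edge performs two steps.

> 1. *Moving step.* While the two loads differ by at least $2$, move the top token of the higher stack onto the lower stack.
> 2. *Swapping step.* Toss the coin of the edge. On heads, exchange the two entire stacks.

This produces the required loads, and **the height of a token never increases**. Heights and the moving step are taken from [2]. That paper then shuffles each level separately, whereas we use one coin per edge.

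### 2.2 Properties of Matchings

We also write $\mathbf M^{(t)}$ for the symmetric, doubly stochastic matrix that averages each matched pair of coordinates and fixes the others. Put $\mathbf M^{[t_1,t_2]}=\mathbf M^{(t_1)}\cdots\mathbf M^{(t_2)}$. An empty product is the identity.

**Definition 2.1** ([2, Definition 2.2]). A sequence of matchings is *$(\tau_{\rm global},\tau_{\rm local})$-good* if, for every $t\ge0$,

$$\Pr\Big[\ \big\|\mathbf M^{[t+1,t+\tau_{\rm global}]}_{u,\cdot}-\tfrac1n\vec 1\,\big\|_2^2\le n^{-7}\ \text{ for all }u\in V\Big]\ge1-n^{-3},\tag{2.1}$$

$$\min_{u\in V}\ \Pr\Big[\ \big\|\mathbf M^{[t+1,t+\tau_{\rm local}]}_{u,\cdot}\big\|_2^2\le(\log n)^{-10}\Big]\ge1-(\log n)^{-11}.\tag{2.2}$$

We use only (2.1), and we assume no independence between the matchings of different rounds. An interval of rounds $[t_1+1,t_2]$ is called *mixing* if every entry of $\mathbf M^{[t_1+1,t_2]}$ is within $n^{-2}$ of $1/n$. By (2.1), each interval of length $\tau_{\rm global}$ is mixing with probability at least $1-n^{-3}$.

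Expanding the squares gives, for every column vector $h$,

$$\|h\|_2^2-\|\mathbf M^{(t)}h\|_2^2=\frac12\sum_{\{u,v\}\in\mathbf M^{(t)}}(h_u-h_v)^2.\tag{2.3}$$

### 2.3 Main Results

> **Theorem 2.2.** *Let $G$ be a connected graph on $n\ge3$ nodes, and let $x^{(0)}\in\mathbb Z^n$ satisfy $\operatorname{disc}(x^{(0)})\le K$, where $K\ge1$. Suppose that the matchings are independent of the coins and satisfy (2.1). Then there is a time*
> $$\tau=O\Big(\frac{\log(Kn)}{\log n}\cdot\tau_{\rm global}\Big),$$
> *with an absolute implied constant, such that*
> $$\Pr\big[\operatorname{disc}(X^{(\tau)})\le2\big]\ge1-n^{-2}.$$

This contains the main theorem of Berenbrink et al. [2, Theorem 2.3]. That theorem assumes both (2.1) and (2.2), and allows $O(\tau_{\rm local}\log n/\log\log n)$ additional rounds. It gives discrepancy $4$ with failure probability $\exp(-\log n/(200\log\log n))$, and discrepancy $3$ with failure probability $\exp(-\log^{1-c}n)$ for any constant $c>0$. Both quantities exceed $n^{-2}$ for all $n\ge3$, that is, whenever $\log\log n$ is positive.

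For a symmetric matrix $\mathbf A$, let $\lambda(\mathbf A)$ be the second largest absolute value of its eigenvalues, counted with multiplicity. For other matrices put $\lambda(\mathbf A)=\lambda(\mathbf A\mathbf A^T)$.

**Application to Balancing Circuits.** Here $\Delta$ fixed matchings with $\lambda(\mathbf M^{[1,\Delta]})<1$ are repeated periodically, and
$$\widetilde\tau_{\rm cont}(K)=\frac{\Delta\log(Kn)}{1-\lambda(\mathbf M^{[1,\Delta]})}.$$

**Application to Random Matchings.** Here the matchings are independent, and each contains any given edge with probability at least $p_{\min}>0$. Let $\Delta$ be the maximum degree of $G$, let $\mathbf L$ be its Laplacian, and put $\mathbf P=\mathbf I-\mathbf L/(2\Delta)$. Then
$$\widetilde\tau_{\rm cont}(K)=\frac{\log(Kn)}{p_{\min}\,\Delta\,(1-\lambda(\mathbf P))}.$$

**Application to the Asynchronous Model.** Each round uses one uniformly random edge. This is the previous model with $p_{\min}=1/|E|$.

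### 2.4 Comparison of Techniques with Previous Work

The proof in [2] first reduces the number of tokens above the average to $O(n)$, and then lowers the discrepancy to $38$, to $4$ and to $3$. Each of the last three steps is a two-phase analysis over many short epochs, based on negative association and collision counts. The present proof needs none of these intermediate states or tools, and it invokes no lemma of [2].

Several of its ingredients come from earlier work.

- Non-increasing heights are from [2], as is the use of Markov's inequality to count mixing intervals.
- The expansion in rounding errors goes back to [10].
- Telescoping (2.3) to bound the squared coefficients of these errors is from [11]. It was extended to general weight vectors in [2].
- Inspecting the loads along a single path is in the spirit of the canonical paths of [5, 11].
- Our weights are the hitting probabilities of a space-time path, and their sum is its capacity in the sense of classical potential theory. The same quantity governs the survival of a particle among moving traps [4, 9].

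The new step is to apply these weights to the path of a token, together with a deterministic lower bound on the capacity of every path.

## 3 An Outline of the Analysis

Wait until a round $s$ at which the continuous process is within $1/4$ of $\overline x$. Mark a token and condition on its path $\gamma_s,\dots,\gamma_T$. If its final height is at least $\overline x+3/2$, then so is the load $X^{(t)}_{\gamma_t}$ at every point of the path.

We choose coefficients $q_t\ge0$ with sum $C$ and expand $\sum_tq_tX^{(t)}_{\gamma_t}$ into three parts.

1. The continuous process contributes at most $(\overline x+1/4)C$.
2. The rounding errors on the path are biased by the conditioning, but they contribute at most $C$ whatever their signs.
3. The other rounding errors form a martingale. They exceed the missing $C/4$ with probability at most $e^{-C/32}$.

While $C\le\sqrt n/2$, every mixing interval adds at least $\frac13\log n$ to $C$. A constant number of such intervals therefore permits a union bound over tokens. By symmetry, all loads end up in the open interval $(\overline x-3/2,\overline x+3/2)$, which contains at most three integers.

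## 4 Summary and Open Problems

For matchings chosen independently of the coins, the global mixing condition (2.1) suffices for discrepancy $2$. The value $2$ cannot be lowered in general, since discrepancy $1$ requires $\Omega(n)$ rounds for worst-case inputs ([8]; see also [2, Section 4]). We have not optimized the constant in the running time, and it would be interesting to know how few mixing intervals suffice. We also do not know whether the argument has an analogue for diffusion, where a node balances with all its neighbors at once.

## 5 Capacity and Concentration Results

In this section and the next, the matchings are fixed, and so are two rounds $0\le s\le T$.

### 5.1 The Capacity of a Path

A *path* is a sequence of nodes $\gamma=(\gamma_s,\dots,\gamma_T)$ in which each $\gamma_t$ with $t>s$ is either $\gamma_{t-1}$ or its partner in $\mathbf M^{(t)}$. For $s<t\le T$, the edge of $\mathbf M^{(t)}$ containing $\gamma_{t-1}$, if there is one, is the *path edge* of round $t$. All other matching edges of rounds $1,\dots,T$ are *free*.

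Given $\gamma$, we define column vectors $h^{(t)}$ and numbers $q_t$ backwards in time. Let $h^{(T)}$ be the unit vector at $\gamma_T$, and let $q_T=1$.

- For $s\le t<T$, obtain $h^{(t)}$ from $\mathbf M^{(t+1)}h^{(t+1)}$ by raising the entry at $\gamma_t$ to $1$. Let $q_t$ be the amount added.
- For $0\le t<s$, put $h^{(t)}=\mathbf M^{(t+1)}h^{(t+1)}$ and $q_t=0$.

By induction all entries lie in $[0,1]$, so $q_t\ge0$. Averaging preserves sums, and hence $C_t:=\|h^{(t)}\|_1=q_t+\dots+q_T$. The *capacity* of $\gamma$ is $C:=C_s\ge1$. For intuition, $h^{(t)}_u$ is the probability that a random walk driven by the matchings, started at $u$ after round $t$, meets the path.

Let $s<t\le T$. If round $t$ has no path edge, then $\gamma_{t-1}=\gamma_t$ is unmatched and $q_{t-1}=0$. If its path edge is $\{u,v\}$, then $\gamma_t\in\{u,v\}$, so one of $h^{(t)}_u,h^{(t)}_v$ equals $1$. Therefore

$$q_{t-1}=1-\frac{h^{(t)}_u+h^{(t)}_v}2=\frac{\big|h^{(t)}_u-h^{(t)}_v\big|}2\le\frac12.\tag{5.1}$$

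**Lemma 5.1** (Capacity). *Every path has the following two properties.*

1. $\displaystyle\sum_{t=1}^T\ \sum_{\{u,v\}\in\mathbf M^{(t)}}\frac14\big(h^{(t)}_u-h^{(t)}_v\big)^2\le C$.
2. *If $[s+1,T]$ contains $k$ disjoint mixing intervals, then $C\ge\min\{\frac12\sqrt n,\ \frac k3\log n\}$.*

*Proof of the first statement.* Raising an entry from $1-q$ to $1$ increases the squared norm by at most $2q$. Hence $\|\mathbf M^{(t)}h^{(t)}\|_2^2\ge\|h^{(t-1)}\|_2^2-2q_{t-1}$ for $1\le t\le T$. By (2.3), twice the sum in question equals

$$\sum_{t=1}^T\Big(\|h^{(t)}\|_2^2-\|\mathbf M^{(t)}h^{(t)}\|_2^2\Big)\le\|h^{(T)}\|_2^2+2\sum_{t=0}^{T-1}q_t=1+2(C-1)\le2C.$$

*Proof of the second statement.* Let $s\le t<T$. The nonnegative vectors $h^{(t)}$ and $\mathbf M^{(t+1)}h^{(t+1)}$ agree except at $\gamma_t$, where their entries are $1$ and $1-q_t$. By convexity, $4^{-q}\le1-q$ for $0\le q\le\frac12$. So, entrywise,

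$$h^{(t)}\le4^{q_t}\,\mathbf M^{(t+1)}h^{(t+1)}.$$

Iterate this over a mixing interval $[t_1+1,t_2]\subseteq[s+1,T]$ and take the entry at $\gamma_{t_1}$. All entries of $\mathbf M^{[t_1+1,t_2]}$ are at most $2/n$, so

$$1=h^{(t_1)}_{\gamma_{t_1}}\le4^{C_{t_1}-C_{t_2}}\big(\mathbf M^{[t_1+1,t_2]}h^{(t_2)}\big)_{\gamma_{t_1}}\le4^{C_{t_1}-C_{t_2}}\cdot\frac{2C}n.$$

If $C\le\frac12\sqrt n$, this gives $C_{t_1}-C_{t_2}\ge\log n/\log16\ge\frac13\log n$. Summing over the $k$ intervals yields $C\ge\frac k3\log n$. ∎

### 5.2 Concentration Along the Path of a Token

From now on, assume that the continuous process is nearly balanced after round $s$:

$$\big\|x^{(0)}\mathbf M^{[1,s]}-\overline x\,\vec1\,\big\|_\infty\le\tfrac14.\tag{5.2}$$

Fix a node $w$ and an integer $j\ge1$. After round $s$, mark the $j$-th token from the top of the stack at $w$. Let $W=(W^{(s)},\dots,W^{(T)})$ be the sequence of its locations, and let $H$ be its height after round $T$.

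**Lemma 5.2** (Key Lemma). *Assume (5.2). For every path $\gamma$ starting at $w$, with capacity $C$, and every $\delta>0$,*

$$\Pr\big[H\ge\overline x+\tfrac54+\delta\ \big|\ W=\gamma\big]\le e^{-\delta^2C/2}.$$

*Proof.* **The conditioning.** The set of free edges depends only on $\gamma$. Assign arbitrary outcomes to their coins, and run the rounds in order. On each path edge, exactly one outcome of the coin sends the marked token to the next node of $\gamma$, whichever stack holds it after the moving step. Thus every assignment of the free coins extends in exactly one way to an assignment of all coins with $W=\gamma$. It follows that, conditional on $W=\gamma$, the free coins are independent and fair, and $X^{(t)}$ is a function of the free coins of rounds $1,\dots,t$. We work under this conditioning.

**The expansion.** Let $R^{(t)}=X^{(t)}-X^{(t-1)}\mathbf M^{(t)}$ be the vector of rounding errors. It vanishes at unmatched nodes, and $R^{(t)}_u=-R^{(t)}_v\in\{0,\pm\frac12\}$ for $\{u,v\}\in\mathbf M^{(t)}$. By the definition of $h^{(t-1)}$,

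$$X^{(t)}h^{(t)}=X^{(t-1)}h^{(t-1)}-q_{t-1}X^{(t-1)}_{\gamma_{t-1}}+R^{(t)}h^{(t)},$$

where the middle term is absent for $t\le s$. Summing over $1\le t\le T$ gives

$$\sum_{t=s}^Tq_tX^{(t)}_{\gamma_t}=x^{(0)}h^{(0)}+\sum_{t=1}^T\ \sum_{\{u,v\}\in\mathbf M^{(t)}}R^{(t)}_u\big(h^{(t)}_u-h^{(t)}_v\big).\tag{5.3}$$

By (5.2), we have $x^{(0)}h^{(0)}=x^{(0)}\mathbf M^{[1,s]}h^{(s)}\le(\overline x+\frac14)C$. By (5.1), the path edge of round $t$ contributes at most $q_{t-1}$ to the double sum, so all path edges together contribute at most $C$. Let $Z$ be the contribution of the free edges. Then the right side of (5.3) is at most $(\overline x+\frac54)C+Z$.

Heights never increase, so $X^{(t)}_{\gamma_t}\ge H$ for $s\le t\le T$. The left side of (5.3) is therefore at least $HC$. Hence $H\ge\overline x+\frac54+\delta$ implies $Z\ge\delta C$.

**The tail bound.** Reveal the free coins one at a time, in order of rounds. Consider a free edge $\{u,v\}$ of round $t$. The loads after its moving step are determined by $X^{(t-1)}$, and reversing its coin reverses the sign of $R^{(t)}_u$. The terms of $Z$ are therefore martingale differences, bounded in absolute value by the constants $\frac12|h^{(t)}_u-h^{(t)}_v|$. By Lemma 5.1(1), the squares of these constants sum to at most $C$. Azuma's inequality (Theorem A.1) gives

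$$\Pr[Z\ge\delta C\mid W=\gamma]\le\exp\Big(-\frac{\delta^2C^2}{2C}\Big)=e^{-\delta^2C/2}.\qquad∎$$

Taking $T=s$ and $j=1$, so that $C=1$ and $H=X^{(s)}_w$, we obtain as a special case

$$\Pr\big[X^{(s)}_w\ge\overline x+\tfrac54+\delta\big]\le e^{-\delta^2/2}.\tag{5.4}$$

## 6 From One Token to Discrepancy 2

**Proposition 6.1.** *There is an absolute constant $k$ with the following property. Let $n\ge3$, and fix matchings such that (5.2) holds and $[s+1,T]$ contains $k$ disjoint mixing intervals. Then $\Pr[\operatorname{disc}(X^{(T)})\le2]\ge1-n^{-3}$.*

*Proof.* We show that $k=576$ works for $n\ge10^8$. The finitely many smaller values of $n$ affect only the constant and are treated in Appendix A.2.

Since $\frac12\sqrt n\ge192\log n$, Lemma 5.1(2) shows that every path has capacity at least $192\log n$. Apply Lemma 5.2 with $\delta=\frac14$ and average over $\gamma$. For each choice of $w$ and $j$, the marked token ends at height at least $\overline x+\frac32$ with probability at most $n^{-6}$.

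By (5.4) with $\delta=n$, all loads after round $s$ are below $\overline x+\frac54+n$, except with probability $ne^{-n^2/2}$. In that case only the top $n$ tokens of each stack can have height at least $\overline x+\frac32$, then or later. A union bound over $w\in V$ and $1\le j\le n$ gives

$$\Pr\big[\max_uX^{(T)}_u\ge\overline x+\tfrac32\big]\le ne^{-n^2/2}+n^2\cdot n^{-6}\le\tfrac12n^{-3}.$$

The vectors $-X^{(t)}$ follow the same balancing rule, and their initial vector $-x^{(0)}$ also satisfies (5.2). So the same bound holds for the event $\min_uX^{(T)}_u\le\overline x-\frac32$. If neither event occurs, the discrepancy is an integer smaller than $3$. ∎

## 7 Proofs of the Main Results

*Proof of Theorem 2.2.* Let $k$ be the constant of Proposition 6.1, and put

$$\ell=\Big\lceil\frac{\log(4K)}{\log n}\Big\rceil,\qquad\tau=2(\ell+k)\,\tau_{\rm global}.$$

Split $[1,\tau]$ into $2(\ell+k)$ intervals of length $\tau_{\rm global}$. By (2.1), the expected fraction of non-mixing intervals is at most $n^{-3}$. By Markov's inequality, at least $\ell+k$ intervals are mixing, except with probability $2n^{-3}$. Fix matchings for which this holds. The coins remain independent and fair. Let $s$ be the last round of the $\ell$-th mixing interval.

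Let $y$ be a row vector with sum zero. No round increases $\|y\|_\infty$, and the matrix $\mathbf A$ of a mixing interval satisfies

$$|(y\mathbf A)_v|=\Big|\sum_uy_u\big(\mathbf A_{u,v}-\tfrac1n\big)\Big|\le\frac{\|y\|_\infty}n\qquad\text{for all }v.$$

Starting from $y=x^{(0)}-\overline x\,\vec1$, we find that the left side of (5.2) is at most $Kn^{-\ell}\le\frac14$. At least $k$ mixing intervals remain after round $s$, so Proposition 6.1 applies with $T=\tau$. The total failure probability is at most $3n^{-3}\le n^{-2}$. ∎

*Proof of Theorem 1.1.* We verify (2.1) by the standard spectral estimates (cf. [6, 11]). Let $y$ be the unit row vector at a node $u$ minus $\frac1n\vec1$, so that $\|y\|_2^2\le1$. Every round keeps the sum of $y$ at zero and, by (2.3), does not increase its squared norm.

In a balancing circuit, a full period multiplies the squared norm by at most $\lambda=\lambda(\mathbf M^{[1,\Delta]})$. Any $(r+1)\Delta$ consecutive rounds contain $r$ full periods. So (2.1) holds with $\tau_{\rm global}=\Delta\,(\lceil7\log n/(1-\lambda)\rceil+1)$.

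For random matchings, including the asynchronous model, put $g=p_{\min}\Delta(1-\lambda(\mathbf P))\le1$. For every row vector $z$ with sum zero, (2.3) gives

$$\mathbf E\,\|z\mathbf M^{(t)}\|_2^2\le\|z\|_2^2-\tfrac12p_{\min}\,z\mathbf Lz^T\le(1-g)\|z\|_2^2.$$

After $\tau_{\rm global}=\lceil11\log n/g\rceil$ independent rounds, the expected squared norm of $y$ is at most $n^{-11}$. Markov's inequality and a union bound over $u$ give (2.1).

In each model, Theorem 2.2 now yields $\tau=O(\widetilde\tau_{\rm cont}(K))$. ∎

## Appendix A: Auxiliary Tools

### A.1 Tail Bound

**Theorem A.1** (Azuma's inequality [1]). *Let $D_1,\dots,D_r$ be martingale differences with $|D_i|\le d_i$ for constants $d_i$, and let $B>0$ satisfy $\sum_id_i^2\le B$. Then $\Pr[\sum_iD_i\ge z]\le e^{-z^2/(2B)}$ for every $z>0$.*

### A.2 Graphs of Bounded Size

We prove Proposition 6.1 for $3\le n<10^8$. Apply (5.4) with $\delta=14$ to $X$ and to $-X$. Except with probability $2ne^{-98}\le\frac12n^{-3}$, all loads after round $s$ are within $16$ of $\overline x$. Condition on such a load vector. The potential $\sum_u(X_u-\overline x)^2$ is then at most $256n$. Swapping steps preserve it, and each move of a token in a moving step lowers it by at least $2$. So at most $128n$ further moves occur.

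Suppose that a mixing interval with matrix $\mathbf A$ begins with two stacks, at nodes $u$ and $v$, whose loads differ by at least $2$. Follow these stacks through the swapping steps. If they are matched with each other during the interval, then some token is moved in that round or earlier in the interval.

Until they are matched with each other, the two stacks use different coins, so they travel as independent random walks with transition matrices $\mathbf M^{(t)}$. Two such independent walks can coincide only after occupying the two ends of a matching edge. They coincide at the end of the interval with probability $\sum_w\mathbf A_{u,w}\mathbf A_{v,w}\ge\frac1{2n}$. Hence, whatever the past, the interval contains a move with probability at least $\frac1{2n}$.

The discrepancy never increases. So the probability that it is still at least $2$ after $k$ mixing intervals is at most $\Pr[\operatorname{Bin}(k,\frac1{2n})\le128n]$. For a sufficiently large absolute constant $k$, this is at most $\frac12n^{-3}$ for all $3\le n<10^8$. ∎
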